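# OPTIMAL FAIR SCHEDULING WITHOUT JOB SIZE PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When job sizes are revealed at release, max-stretch can be minimized online within a factor $O(\sqrt P)$, where $P$ is the ratio of the largest size to the smallest. Zhao et al. (2025) recover this bound from predicted sizes, at a loss polynomial in the prediction error. We show that no information about individual jobs is needed. Given only the two extreme sizes, a multilevel feedback queue with fixed reserved shares is $O(\sqrt P)$-competitive, and this is optimal among non-clairvoyant algorithms. Given only the minimum size, the optimal exponent of $P$ is $(\sqrt5-1)/2\approx0.618$. Both lower bounds hold for randomized algorithms. With a known minimum and a predicted maximum, the same algorithm is $O(P^{1/(1+\rho)})$-consistent and $O(\min\{P^\rho,n\})$-robust at unit speed, for every $\rho$ between $(\sqrt5-1)/2$ and $1$. No deterministic algorithm improves this trade-off between the exponents, even with a prediction for every job. Finally, on parallel machines any fixed prediction error forces a deterministic ratio of $\Omega(P)$.

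## 1 INTRODUCTION

A scheduler rarely knows how long its jobs will run. Learning-augmented algorithms replace the missing sizes with predictions and bound the damage caused by their errors. To judge what such predictions contribute, one must also know what is achievable without them.

For fair scheduling this baseline has been missing. The *stretch* of a job is its response time divided by its size, and the *max-stretch* of a schedule is the largest stretch of any job. With exact sizes there are $O(\sqrt P)$-competitive algorithms (Bender et al., 1998; 2002). Without sizes, First-In-First-Out (FIFO) is $P$-competitive, and to our knowledge no $O(P^{1-\epsilon})$ bound was known. Zhao et al. (2025) bridge the two settings with a prediction for each job. Their Relaxed-Greedy algorithm is $O(\eta^3\sqrt P)$-competitive under prediction error $\eta$. Its ratio on $n$ jobs can reach $\Theta(nP)$, and they use a faster machine to reduce this to $O(n)$.

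We ask: *how much does a scheduler need to know in order to be fair?* For the $O(\sqrt P)$ guarantee, two numbers suffice, and neither concerns a particular job. We first fix some terms.

**Prediction errors.** Job $J_j$ has size $p_j$. The extreme sizes are $p_{\min}$ and $p_{\max}$, and $P=p_{\max}/p_{\min}$. A prediction $v'$ of a quantity $v$ has error $\max\{v/v',v'/v\}$. As in Zhao et al. (2025), $\lambda$ and $\varphi$ are the errors of upfront predictions $p^e_{\min}$ and $p^e_{\max}$ of the extremes. We assume $p^e_{\min}\le p^e_{\max}$. The largest error of a per-job size prediction is $\eta$. Our algorithm never receives per-job predictions.

**Competitive ratio, consistency, and robustness.** Let $S^A(I)$ and $S^*(I)$ be the max-stretch of algorithm $A$ and of an optimal offline schedule on instance $I$. Algorithm $A$ is $c$-competitive if $S^A(I)\le c\,S^*(I)$ for all $I$. For a randomized algorithm we take the expectation of $S^A(I)$, with $I$ fixed in advance. An algorithm is *$c$-consistent* if this inequality holds whenever all predictions are exact, and *$c$-robust* if it holds for arbitrary predictions. Throughout,
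$$\theta=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad\theta(1+\theta)=1 .$$

### CONTRIBUTIONS

1. **Fairness without job size predictions:** Our algorithm, Reserved Feedback (RF), is $O(\min\{\sqrt{\lambda\varphi P},\,n\})$-competitive at unit speed. It needs neither the per-job predictions nor the resource augmentation of Zhao et al. (2025).

2. **Optimal non-clairvoyant ratios:** With both extreme sizes known, the optimal ratio is $\Theta(\sqrt P)$. With only the minimum known, the optimal exponent of $P$ is $\theta$. Randomization improves neither result.

3. **The consistency-robustness frontier:** Let the minimum size be known and let $\theta\le\rho\le1$. The best consistency exponent of a deterministic $O(P^\rho)$-robust algorithm is exactly $1/(1+\rho)$. A prediction of the maximum size attains it, and additional per-job predictions cannot improve it.

4. **A barrier on parallel machines:** On two or more identical machines, every deterministic algorithm has ratio $\Omega(P)$ for each fixed $\eta>1$.

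RF is assembled from classical parts: multilevel feedback (Corbató et al., 1962), processor sharing within a level (Kleinrock and Muntz, 1972), and fixed shares for lower-priority queues. The choice of shares and the analysis are ours. Our lower bounds build on the full-load streams of Bender et al. (1998). From Legrand et al. (2008) and Chekuri and Moseley (2009) we take the use of successively smaller jobs against an algorithm that does not know $P$.

## 2 PRELIMINARIES

**Problem definition.** Jobs $J_1,\dots,J_n$ are indexed in order of their release times $r_j$, with ties broken arbitrarily. A job is *older* than another if it has a smaller index. Except in Section 6, there is one unit-speed machine. Preemption is free, and the machine may be shared among jobs, as in Round Robin (RR). Job $J_j$ completes at time $C_j$, is *active* during $[r_j,C_j)$, and has stretch $(C_j-r_j)/p_j$. We write $y_j(t)$ for the service it has received by time $t$. A *non-clairvoyant* algorithm learns of a job at its release and learns its size only at its completion.

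**Related work.** For clairvoyant max-stretch, Bender et al. (1998) prove an $\Omega(P^{1/3})$ lower bound. For unknown $P$, Chekuri and Moseley (2009) prove $\Omega(P^{0.4})$ and Legrand et al. (2008) prove $\Omega(P^{\sqrt2-1})$.

Casanova et al. (2011) study the non-clairvoyant problem. They show that RR attains the optimal deterministic ratio $n$ as a function of the number of jobs, and that its ratio is $\Omega(P/\log P)$ as a function of $P$. They report being unable to raise the clairvoyant lower bound in $P$ by exploiting non-clairvoyance. For *mean* stretch, Bansal et al. (2004) prove a non-clairvoyant lower bound of $\Omega(\min\{n,P\})$ at unit speed.

Zhao et al. (2025) introduce predictions for max-stretch. They leave open the best dependence on $\eta$, the Pareto-optimality of their trade-off, and the extension to parallel machines. For total completion time, consistency-robustness trade-offs go back to Purohit et al. (2018), and the deterministic frontier is determined by Benomar and Perchet (2026).

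## 3 ONLINE SCHEDULING WITHOUT JOB SIZE PREDICTIONS

This section presents RF and its guarantee. The proofs are in Appendix A.

### 3.1 ALGORITHM OVERVIEW

Suppose for now that sizes lie in $[1,P]$. Favoring the least-served jobs protects small jobs but can starve large ones. We therefore reserve, for each power of two $x$, a share of about $x^{-\rho}$ of the machine for the oldest job that has received less than $x$ service. The risk is that this service builds up a backlog of small jobs, which a unit-speed machine may never clear.

The main observation is that service does harm only when it goes to jobs that the optimum may still be postponing. These jobs were released within the last $S^*P$ time units, and only $O(S^*)$ of them lie in each size class. The harm done at scale $x$ is thus roughly $S^*\min\{x,Px^{-\rho}\}$. This peaks at $x=P^{1/(1+\rho)}$ and decays geometrically on both sides.

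A job of size $p$ must then wait for about $S^*(p+P^{1/(1+\rho)})$ work, which its reservation clears at rate about $p^{-\rho}$. The resulting ratio is $O(P^\rho+P^{1/(1+\rho)})$, and the two terms balance at $\rho=\theta$. If the maximum size is known, a larger reservation at that scale removes the first term, and $\rho=1$ gives $O(\sqrt P)$.

### 3.2 RESERVED FEEDBACK

Choose the unit of time so that $p^e_{\min}=1$, and let $E=p^e_{\max}\ge1$.

**Definition 3.1** (Levels). The *level* of an active job $J_j$ at time $t$ is the least integer $i\ge0$ with $y_j(t)<2^i$.

**Definition 3.2** (Shares). Fix $\rho\in[\theta,1]$ and put $\gamma=1/(1+\rho)$, so that $\frac12\le\gamma\le\theta\le\rho$. For $i\ge0$ let
$$\delta_i=\begin{cases}2^{-\rho i}/8&\text{if }2^i<E,\\ 2^{-\gamma i}/8&\text{if }2^i\ge E.\end{cases}$$

The shares sum to at most $\frac18(1-2^{-1/2})^{-1}<\frac12$.

---
**Algorithm 1:** Reserved Feedback ($\mathsf{RF}^\rho$)

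Whenever some job is active, assign processing rates as follows.

1. For every $i\ge0$, give rate $\delta_i$ to the oldest active job of level at most $i$, if there is one. A job may collect several shares.
2. Divide all remaining capacity equally among the active jobs of the lowest occupied level.
---

The rates change only when a job is released, completes, or changes level, so there are finitely many changes.

**Theorem 3.3** (Competitive Ratio of RF). *For $\theta\le\rho\le1$ and $\gamma=1/(1+\rho)$, the competitive ratio of $\mathsf{RF}^\rho$ on a unit-speed machine is*
$$O\big(\min\{(\lambda\varphi P)^\gamma,\ \lambda P^\rho,\ n\}\big).$$
*The hidden constant is absolute.*

*Remark* 3.4. Predictive Relaxed-Greedy (Zhao et al., 2025) uses $p^e_{\min}$, $p^e_{\max}$ and a prediction for every job, and its ratio is $O(\eta\max\{\eta,\varphi\}\sqrt{\lambda\varphi P})$. With less information, $\mathsf{RF}^1$ saves the factor $\eta\max\{\eta,\varphi\}$. It also improves the robustness from $\Theta(nP)$ to the asymptotically optimal $O(n)$.

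## 4 OPTIMAL NON-CLAIRVOYANT SCHEDULING

We now show that RF is optimal under two kinds of prior knowledge. The proofs are in Appendix B.

### 4.1 BOTH EXTREME SIZES KNOWN

**Theorem 4.1** (The $\Theta(\sqrt P)$ Competitive Ratio). *Suppose $p_{\min}$ and $p_{\max}$ are known. Then $\mathsf{RF}^1$ is $O(\sqrt P)$-competitive. For every $P\ge4$, no non-clairvoyant algorithm, deterministic or randomized, has ratio below $\lfloor\sqrt P\rfloor/8$.*

Exact extremes are not required. If all sizes are known to lie in $[a,b]$, then using $a$ and $b$ as predictions gives $\lambda\varphi P=b/a$ and hence the ratio $O(\sqrt{b/a})$.

### 4.2 ONLY THE MINIMUM SIZE KNOWN

For $\rho=\theta$ we have $\gamma=\rho$, so the shares do not depend on $E$.

**Theorem 4.2** (The Golden-Ratio Exponent). *Suppose only $p_{\min}$ is known. Then $\mathsf{RF}^\theta$ is $O(P^\theta)$-competitive. For every $a<\theta$, no non-clairvoyant algorithm, deterministic or randomized, is $O(P^a)$-competitive.*

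*Remark* 4.3. If $p_{\min}$ is known and sizes are revealed at release, the ratio $O(\sqrt P)$ is achievable (Zhao et al., 2025, Theorem 4.10). In this setting, Theorem 4.2 separates clairvoyant from non-clairvoyant scheduling by a power of $P$. By Theorem 4.1, the single number $p_{\max}$ restores the $O(\sqrt P)$ bound.

## 5 CONSISTENCY-ROBUSTNESS TRADE-OFFS

We next treat the maximum size as an untrusted prediction, while the minimum size remains known. The proof is in Appendix C.

**Theorem 5.1** (The Pareto Frontier). *Suppose $p_{\min}$ is known.*

*(i) For $\theta\le\rho\le1$, algorithm $\mathsf{RF}^\rho$ is $O(P^{1/(1+\rho)})$-consistent and $O(\min\{P^\rho,n\})$-robust.*

*(ii) Let $\gamma,\rho\ge0$ be arbitrary. Suppose a deterministic algorithm, given $p^e_{\max}$ and a size prediction for every job, is $O(P^\gamma)$-consistent and $O(P^\rho)$-robust. Then $\gamma(1+\rho)\ge1$.*

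A robustness bound is also a consistency bound, so (ii) forces $\rho\ge\theta$. The theorem therefore covers every achievable robustness exponent up to that of FIFO. The frontier runs from $(\gamma,\rho)=(\theta,\theta)$, where predictions are ignored, to $(\frac12,1)$.

## 6 PARALLEL IDENTICAL MACHINES

Consider $m\ge2$ unit-speed machines. Migration is free, but each job runs at rate at most $1$. The proof is in Appendix D.

**Theorem 6.1** (Lower Bound on Parallel Machines). *Let $m\ge2$, $P\ge2$ and $1<\eta\le2$. Every deterministic algorithm with per-job predictions of error at most $\eta$ has competitive ratio at least $(1-1/\eta)P/24$, even if it knows $\eta$, $p_{\min}$ and $p_{\max}$.*

Hence no deterministic guarantee of the form $f(\eta)\cdot o(P)$ extends to parallel machines.

## 7 CONCLUSION

On one machine, the $O(\sqrt P)$ guarantee for max-stretch requires only the range of the job sizes. Losing the upper end of that range raises the optimal exponent to $\theta$, and an untrusted prediction of it yields the frontier $\gamma(1+\rho)=1$. One family of feedback queues attains all of these bounds without extra speed.

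Theorems 4.2 and 5.1 determine exponents but leave subpolynomial factors open. We also do not know whether randomization can improve the frontier of Theorem 5.1.

## REFERENCES

N. Bansal, K. Dhamdhere, J. Könemann, and A. Sinha. Non-clairvoyant scheduling for minimizing mean slowdown. *Algorithmica*, 2004.

M. A. Bender, S. Chakrabarti, and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. *SODA*, 1998.

M. A. Bender, S. Muthukrishnan, and R. Rajaraman. Improved algorithms for stretch scheduling. *SODA*, 2002.

Z. Benomar and V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

H. Casanova, M. Stillwell, and F. Vivien. Dynamic fractional resource scheduling vs. batch scheduling. arXiv:1106.4985, 2011.

C. Chekuri and B. Moseley. Online scheduling to minimize the maximum delay factor. *SODA*, 2009.

F. J. Corbató, M. Merwin-Daggett, and R. C. Daley. An experimental time-sharing system. *Spring Joint Computer Conference*, 1962.

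L. Kleinrock and R. R. Muntz. Processor sharing queueing models of mixed scheduling disciplines for time shared systems. *Journal of the ACM*, 1972.

A. Legrand, A. Su, and F. Vivien. Minimizing the stretch when scheduling flows of divisible requests. *Journal of Scheduling*, 2008.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 1959.

M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

T. Zhao, C. Xia, X. Chang, C. Li, W. Li, and A. Y. Zomaya. Competitive fair scheduling with predictions. *ICLR*, 2025.

## A MISSING PROOFS FOR SECTION 3

Fix an instance, scaled so that $p^e_{\min}=1$. Logarithms are to base 2. Write
$$S=S^*,\qquad Q=\max\{1,p_{\max}\},\qquad \Delta_l=\sum_{i\ge l}\delta_i,\qquad \ell(z)=\max\{0,\lceil\log(Q/z)\rceil\}.$$
We first record how RF divides the machine.

**Lemma A.1.** *RF uses the whole machine whenever a job is active. Moreover:*

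*(a) While some active job has level below $l$, the jobs of level at least $l$ receive total rate at most $\Delta_l$.*

*(b) If $j<k$ and $J_j$ is active at time $t$, then $y_k(t)\le y_j(t)$.*

*Proof.* Step 2 assigns all remaining capacity. In the situation of (a), Step 2 and the shares $\delta_i$ with $i<l$ serve only levels below $l$.

For (b), the inequality holds up to time $r_k$. Whenever both jobs are active with equal service, they have the same level. Then $J_k$ receives nothing in Step 1 and the same rate as $J_j$ in Step 2. After $J_k$ completes, $y_k$ is constant. So the continuous, piecewise linear function $y_j-y_k$ cannot become negative while $J_j$ is active. $\square$

The optimum processes $J_k$ within its *window* $[r_k,d_k]$, where $d_k=r_k+Sp_k$. Call $J_k$ *open* at time $u$ if $r_k\le u<d_k$, and *due* if $d_k\le u$. These notions do not depend on the schedule of RF. Every released job is either open or due.

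**Lemma A.2** (Counting Open Jobs). *Let $z>0$.*

*(a) The jobs whose windows lie in an interval $[s,u]$ have total size at most $u-s$.*

*(b) At any time, at most $4S\ell(z)$ open jobs have size greater than $z$.*

*(c) Every interval of length $Sz$ contains a time at which at most $3S$ open jobs have size at most $z$.*

*Proof.* Part (a) holds because the optimum processes these jobs within $[s,u]$.

For (b), consider the jobs that are open at $u$ and have size in $(v,2v]$. Their windows lie in $[u-2Sv,u+2Sv]$, so by (a) there are at most $4S$ of them. The range $(z,Q]$ is covered by $\ell(z)$ such size classes.

For (c), consider the jobs of size at most $z$ that are open at some time in $[t,t+Sz]$. Their windows lie in $[t-Sz,t+2Sz]$, so their total size is at most $3Sz$. Their windows therefore have total length at most $3S^2z$. The average number of them open during $[t,t+Sz]$ is at most $3S$. $\square$

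Call a number $\Lambda$ *admissible* if, for some integer $h\ge0$ and positive numbers $z_1,\dots,z_h$,
$$\Lambda=\Delta_{h+1}Q+\sum_{l=1}^{h}\Big(\Delta_lz_l+2^{l+1}\ell(z_l)\Big).\tag{1}$$
The next lemma is the core of the analysis. It bounds how far RF can fall behind the optimum on the lower levels.

**Lemma A.3** (Bound on the Lag). *Let $\Lambda$ be admissible, let $u$ be a time, and let $b\ge0$ be an integer. Let $D$ be the set of jobs that, at time $u$, are due, active, and of level at most $b$. Then*
$$\sum_{J_k\in D}\big(p_k-y_k(u)\big)\le S\Lambda+\sum_{J_k\text{ open at }u}\min\{y_k(u),2^b\}.$$

*Proof.* Assume $D\ne\emptyset$. In this proof, "open" and "due" refer to time $u$.

For $l\in\{b,b+1,\dots\}\cup\{\infty\}$, let $s_l$ be the earliest time such that, at every moment of $[s_l,u]$, some active job has level at most $l$. Levels never decrease. Hence a job that is active with level at most $l$ at some moment of $[s_l,u]$ was released no earlier than $s_l$, since otherwise the interval could be extended. This applies in particular to the jobs of $D$.

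Take $h$ and $z_1,\dots,z_h$ from (1). Set $z_l=Q$ for $l>h$, and let $H=\max\{h,b\}$. Let $e$ be the least $l\in\{b,\dots,H\}$ with
$$u-s_l\le Sz_{l+1},$$
and let $e=\infty$ if there is none. Put $s=s_e$. The machine performs exactly $u-s$ work during $[s,u]$. We split this work into five parts, according to the job served and its level at the moment of service.

1. *Work at levels above $e$.* There is none if $e=\infty$. Otherwise it is at most $\Delta_{e+1}(u-s_e)\le S\Delta_{e+1}z_{e+1}$, by Lemma A.1(a).

2. *Work on open jobs at a level $l$ with $b<l\le\min\{e,H\}$.* By the choice of $e$, we have $u-s_{l-1}>Sz_l$. So by Lemma A.1(a), at most $S\Delta_lz_l$ of this work is done during $[u-Sz_l,u]$. An open job served before $u-Sz_l$ has size greater than $z_l$. There are at most $4S\ell(z_l)$ such jobs, and each receives at most $2^{l-1}$ service at level $l$. Level $l$ thus contributes at most $S\big(\Delta_lz_l+2^{l+1}\ell(z_l)\big)$.

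3. *Work on open jobs at levels $l$ with $H<l\le e$.* This occurs only if $e=\infty$, in which case $u-s_H>SQ$. All open jobs were released after $u-SQ$. By Lemma A.1(a), this work is at most $S\Delta_{H+1}Q$.

4. *Work on open jobs at levels at most $b$.* This is at most $\sum_{J_k\text{ open}}\min\{y_k(u),2^b\}$.

5. *Work on due jobs at levels at most $e$.* These jobs belong to the set $D'$ of due jobs released no earlier than $s$. This work is at most $\sum_{J_k\in D'}y_k(u)$.

Part 2 uses only the terms of (1) with $l\le\min\{e,h\}$. At most one of parts 1 and 3 is present. If $e<h$, it is covered by the unused term $l=e+1$ of (1). Otherwise it is at most $S\Delta_{h+1}Q$. So parts 1–3 total at most $S\Lambda$, and Lemma A.2(a) gives
$$\sum_{J_k\in D'}p_k\le u-s\le S\Lambda+\sum_{J_k\text{ open}}\min\{y_k(u),2^b\}+\sum_{J_k\in D'}y_k(u).$$
The lemma follows because $D\subseteq D'$. $\square$

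**Lemma A.4** (Bound on the Response Time). *Let $\Lambda$ be admissible. For every job $J_j$, every integer $b\ge0$ with $2^b\ge p_j$, and every $z>0$,*
$$\frac{C_j-r_j}{S}\le 2z+\frac{\Lambda+3p_j+2^{b+2}\ell(z)}{\delta_b}.$$

*Proof.* By Lemma A.2(c), choose $u\in[r_j+Sz,\,r_j+2Sz]$ at which at most $3S$ open jobs have size at most $z$. If $C_j\le u$ we are done, so assume $J_j$ is active at $u$. Let
$$V=\sum_{k\le j}\Big(\min\{p_k,2^b\}-\min\{y_k(u),2^b\}\Big).$$
This is the work at levels at most $b$ that remains on $J_j$ and the older jobs. Until it completes, $J_j$ has level at most $b$, so the share $\delta_b$ is spent on this work. Hence $C_j\le u+V/\delta_b$.

A due job contributes to $V$ only if it lies in the set $D$ of Lemma A.3, and then it contributes at most $p_k-y_k(u)$. Applying that lemma and adding the contributions of the open jobs gives
$$V\le S\Lambda+\sum_{k\le j,\ J_k\text{ open}}\min\{p_k,2^b\}+\sum_{k>j,\ J_k\text{ open}}\min\{y_k(u),2^b\}.$$
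By Lemma A.2(b), the open jobs of size greater than $z$ contribute at most $4S\ell(z)\,2^b$ to the two sums. An open job $J_k$ of size at most $z$ has $r_k>u-Sz\ge r_j$. So $k>j$, and by Lemma A.1(b) it contributes at most $y_j(u)\le p_j$. There are at most $3S$ such jobs. Therefore $V\le S\big(\Lambda+3p_j+2^{b+2}\ell(z)\big)$. $\square$

We now use the values of the shares.

**Lemma A.5.** *Let $R=Q^\gamma+QE^{-\gamma}$. There is an admissible $\Lambda\le19\min\{Q^\rho,R\}$.*

*Proof.* Suppose that $\Delta_l\le2^{-\sigma l}+\epsilon$ for all $l$, where $\frac12\le\sigma\le1$ and $\epsilon\ge0$. Put
$$X=Q^{1/(1+\sigma)},\qquad h=\lfloor\log X\rfloor,\qquad z_l=2^{(1+\sigma)l}.$$
For $1\le l\le h$ we have $z_l\le Q$ and $\ell(z_l)\le2(h+1-l)$. Consequently,
$$\Delta_{h+1}Q\le X+\epsilon Q,\qquad \sum_{l=1}^h\Delta_lz_l\le2X+2\epsilon Q,\qquad \sum_{l=1}^h2^{l+1}\ell(z_l)\le2^{h+3}\sum_{i\ge1}i2^{-i}\le16X.$$
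So there is an admissible $\Lambda\le19X+3\epsilon Q$.

Summing the geometric series in Definition 3.2 gives two bounds of the required form. The first is $\Delta_l\le2^{-\rho l}+E^{-\gamma}$, which yields $\Lambda\le19R$. The second is $\Delta_l\le2^{-\gamma l}$, which yields $\Lambda\le19Q^{1/(1+\gamma)}$. Here $\frac1{1+\gamma}=\frac{1+\rho}{2+\rho}\le\rho$, because $\rho^2+\rho\ge1$. Take the smaller of the two values of $\Lambda$. $\square$

*Proof for Theorem 3.3.* Take $\Lambda$ from Lemma A.5. Fix a job $J_j$, and put
$$p=\max\{1,p_j\}\le Q,\qquad F=\frac{C_j-r_j}{Sp}.$$
Apply Lemma A.4 with $b=\lceil\log p\rceil$ and $z=p^{1+\rho}$. Since $2^b\le2p$, $1/\delta_b\le16p^\rho$ and $p^{\rho-1}\le1$, we obtain
$$F=O\Big(\Lambda+p^\rho\big(1+\ell(p^{1+\rho})\big)\Big).\tag{2}$$
Below we use that $1+\log v=O(v^\rho)$ for $v\ge1$, uniformly in $\rho\ge\frac12$.

**A bound independent of $E$.** We have $\ell(p^{1+\rho})\le1+\log(Q/p)$ and $\Lambda=O(Q^\rho)$. So (2) gives $F=O(Q^\rho)$.

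**A bound depending on $E$.** Suppose first that $p\le R$. As $Q\le R^{1+\rho}$, we have $\ell(p^{1+\rho})\le1+2\log(R/p)$. So (2) gives $F=O(\Lambda+R^\rho)=O(R)$.

Suppose next that $p>R$. Apply Lemma A.4 again, now with $b=\lceil\log\max\{Q,E\}\rceil$ and $z=Q$. Then $\ell(z)=0$ and $1/\delta_b\le16\max\{Q,E\}^\gamma$. Also $\Lambda\le19p$ and $Q/p\le Q^{1-\gamma}\le Q^\gamma$. Hence $F=O(\max\{Q,E\}^\gamma)$.

In both cases $F=O(Q^\gamma+E^\gamma+QE^{-\gamma})$. Each of these three terms is at most $(\varphi p_{\max})^\gamma$. For the first two, this holds because $\varphi p_{\max}\ge\max\{p_{\max},E\}$ and $E\ge1$. The third is at most $1$ if $Q=1$, and at most $\varphi^\gamma Q^{1-\gamma}\le(\varphi Q)^\gamma$ if $Q=p_{\max}$.

**From $F$ to the stretch.** The stretch of $J_j$ is $SFp/p_j$. The competitive ratio is therefore
$$O\Big(\max\{1,1/p_{\min}\}\cdot\min\{Q^\rho,\ (\varphi Pp_{\min})^\gamma\}\Big).$$
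In our units, $p_{\min}$ equals $\lambda$ or $1/\lambda$. In the first case the bound is $O(\min\{(\lambda P)^\rho,(\lambda\varphi P)^\gamma\})$. In the second case $Q\le P$, and the bound is $O(\min\{\lambda P^\rho,\lambda^{1-\gamma}(\varphi P)^\gamma\})$. Since $\rho\le1$ and $1-\gamma\le\gamma$, both are $O(\min\{\lambda P^\rho,(\lambda\varphi P)^\gamma\})$.

**The bound in $n$.** Step 2 distributes at least half of the machine. If $p_j\le1$, then $J_j$ stays at level $0$ and runs at rate at least $1/(2n)$. Otherwise let $b=\lceil\log p_j\rceil$. While $J_j$ is active, Step 2 works at levels at most $b$, and the whole instance contains at most $n2^b\le2np_j$ such work. In both cases the stretch is at most $4n\le4nS$. $\square$

## B MISSING PROOFS FOR SECTION 4

*Proof for Theorem 4.1.* The upper bound is Theorem 3.3 with $\rho=\lambda=\varphi=1$.

For the lower bound, let $k=\lfloor\sqrt P\rfloor\ge2$ and $T=k^3$. Release $k$ *initial* jobs at time $0$. One of them, chosen uniformly at random, is *special* and has size $k$. The others have size $P$. Also release a unit job at each of the times $0,1,\dots,T-1$. Running the special job, then the unit jobs in order, and then the remaining jobs shows that $S^*\le2k$.

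Fix a deterministic algorithm, and consider its *reference run*, in which all initial jobs have size $P$. Let $\tau$ be the first time at which the initial jobs have received $k^2/2$ service in total, or $T$ if that is earlier. By time $\tau$, at most $k/2$ initial jobs have received $k$ service. With probability at least $\frac12$ the special job is not among them, and then the actual run agrees with the reference run up to $\tau$. Assume this event.

If $\tau=T$, the special job has stretch at least $T/k=k^2$. If $\tau<T$, at least $\tau$ unit jobs have been released by time $\tau$, and they have received at most $\tau-k^2/2$ service. The last of them to finish has stretch at least $k^2/2$.

The expected max-stretch is thus at least $k^2/4$. By averaging, every randomized algorithm has expected max-stretch at least $k^2/4\ge(k/8)S^*$ on one of the $k$ instances. $\square$

The remaining single-machine lower bounds share one construction.

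**Definition B.1** (Cascade). Fix sizes $q_1>\dots>q_K=1$ and durations $T_1,\dots,T_K$, where $T_k$ is a positive multiple of $q_k$. Put $t_0=0$ and $t_k=T_1+\dots+T_k$. *Phase $k$* releases a job of size $q_k$ at each of the times $t_{k-1},t_{k-1}+q_k,\dots,t_k-q_k$. For $Y\ge q_1$, the instance $I(k,Y)$ consists of a job $J_0$ of size $Y$ released at time $0$, phases $1,\dots,k$, and a unit job released at time $t_k+Y$.

The last job only ensures that $p_{\min}=1$, so $I(k,Y)$ has $P=Y$.

**Lemma B.2.** $S^*(I(k,Y))\le1+\min\{Y/q_k,\ t_k/Y\}$.

*Proof.* Running $J_0$ first and the rest in FIFO order delays each job of the phases by $Y$. Alternatively, running these jobs on arrival delays only $J_0$, by $t_k$. The last job has stretch $1$ in both schedules. $\square$

Our adversaries choose the durations while simulating a deterministic algorithm with $J_0$ never completing. Let $t\le t_k$. If $J_0$ has received less than $Y$ service by time $t$, then up to time $t$ the simulation is also the algorithm's run on $I(k,Y)$. We use this fact repeatedly.

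*Proof for Theorem 4.2.* The upper bound is Theorem 3.3 with $\rho=\theta$ and $\lambda=1$.

For the lower bound, suppose a randomized algorithm is $cP^a$-competitive, where $c\ge1$ and, without loss of generality, $0\le a<\theta$. Fix an integer $K\ge2$ with
$$a(1+a+1/K)<1.$$
Let $B$ be a large power of two, and put $x=B^K$ and $q_k=x/B^k$. Asymptotic notation refers to $x\to\infty$.

**Removing the randomness.** Let $\mathcal F$ be the family of all instances $I(k,Y)$ in which $T_1,\dots,T_k$ and $Y$ are powers of two in $[x,x^4]$. Then $|\mathcal F|=O((\log x)^{K+1})$. The expectation of $\sum_{I\in\mathcal F}S^A(I)/(P(I)^aS^*(I))$ is at most $M:=c|\mathcal F|=x^{o(1)}$. So some outcome of the random choices gives a deterministic algorithm $A$ with
$$S^A(I(k,Y))\le M\,Y^a\,S^*(I(k,Y))\qquad\text{for all }I(k,Y)\in\mathcal F.\tag{3}$$

**The adversary.** Simulate $A$. Let $T_k$ be the least power of two in $[x,x^3]$ for which the following condition holds at time $t_k$:

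- for $k=1$, job $J_0$ has received at least $x$ service;
- for $k\ge2$, all jobs of phase $k-1$ are complete.

Such a duration exists when $x$ is large. Indeed, suppose the condition fails for $T_k=x^3$. If $k=1$, then $J_0$ has stretch at least $x^2$ on $I(1,x)$, whereas (3) and Lemma B.2 allow only $Mx^a(1+B)=o(x^2)$. If $k\ge2$, take a power of two $Y\in(Kx^3,2Kx^3]$, so that $Y>t_k$. On $I(k,Y)$, some job of phase $k-1$ has stretch at least $x^2$. But (3) and Lemma B.2 allow only $2M(2Kx^3)^a=o(x^2)$, since $3\theta<2$.

**The cascade is short.** Let $y$ be the service received by $J_0$ up to $t_K$, so $x\le y\le Kx^3$. Let $Y$ be the power of two in $(y,2y]$. We claim that $T_k\le4MBY^{1+a}$ for all $k$. This is clear if $T_k=x$. Otherwise the condition failed at time $t_{k-1}+T_k/2$.

For $k\ge2$, some job of size $q_{k-1}$ then has response time at least $T_k/2$ on $I(k,Y)$. By (3) and Lemma B.2,
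$$T_k/2\le MY^a(1+Y/q_k)\,q_{k-1}\le2MBY^{1+a}.$$
For $k=1$, job $J_0$ has response time at least $T_1/2$ on $I(1,x)$, so $T_1/2\le Mx^a(1+B)x\le2MBY^{1+a}$. This proves the claim, and hence $t_K\le4KMBY^{1+a}$.

**The contradiction.** The phases release $t_K$ work in total, and at most $t_K-y$ of it is done by time $t_K$. Phases $1,\dots,K-1$ are complete by then, so at least $y$ work remains on unit jobs.

Let $Z$ be the power of two in $(t_K,2t_K]$. Up to time $t_K$, the simulation is the run on $I(K,Z)$. On this instance some unit job therefore has stretch at least $y\ge Y/2$, while $S^*\le2$ by Lemma B.2. By (3),
$$Y/2\le2MZ^a\le2M\big(8KMBY^{1+a}\big)^a\le Y^{a(1+a+1/K)+o(1)},$$
where the last step uses $B=x^{1/K}$ and $x\le Y$. This is false for large $x$. $\square$

## C MISSING PROOFS FOR SECTION 5

Here the size of $J_0$ must be announced in advance, so the adversary cannot adapt it to the service that $J_0$ receives. A different stopping rule keeps that service small.

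*Proof for Theorem 5.1.* Part (i) is Theorem 3.3 with $\lambda=1$.

For (ii), suppose $A$ is $cP^\gamma$-consistent and $cP^\rho$-robust, with $c\ge1$. For a large integer $K$ put
$$x=2^K,\qquad q_k=x/2^k,\qquad Y=(2K+1)x,\qquad U=4cY^{1+\rho},\qquad Z=2KU.$$
In every instance below, both $p^e_{\max}$ and the prediction for $J_0$ equal $Z$, and all other predictions are exact.

Simulate $A$ with $J_0$ never completing. For a tentative duration $T_k$, let $w_k$ be the amount of machine time in $[t_{k-1},t_k]$ not spent on jobs of phase $k$. Since the phase releases exactly $T_k$ work, $w_k$ is also its unfinished work at time $t_k$. End phase $k$ at the first multiple $T_k$ of $q_k$ for which $w_k\ge x$.

Extending a phase by one job raises $w_k$ by at most $q_k$, so $w_k<2x$ throughout. Job $J_0$ therefore receives less than $2Kx<Y$ service during the whole simulation.

Let $T$ be the least multiple of $x$ that is at least $U$. We claim that every phase ends within duration $T$. Suppose phase $k$ has not ended earlier, and set $T_k=T$.

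**Case 1** ($k=1$). If $w_1<x$, then $J_0$ has received less than $x$ service, so the simulation is the run on $I(1,x)$. This instance has $S^*\le3$. By robustness, $J_0$ completes by time $3cx^{1+\rho}\le T$, a contradiction. So $w_1\ge x$.

**Case 2** ($k\ge2$). The simulation is the run on $I(k,Y)$, which has $S^*\le2Y/q_k$. By robustness, every job of phase $k-1$ has response time at most $cY^\rho(2Y/q_k)\,q_{k-1}=U$. All these jobs are thus complete by time $t_k$. They had at least $x$ unfinished work at time $t_{k-1}$, so $w_k\ge x$.

This proves the claim, and hence $t_K\le KT\le Z$.

Since $Z\ge Y$, the simulation up to $t_K$ is also the run on $I(K,Z)$. On this instance all predictions are exact, and $S^*\le2$ by Lemma B.2. At time $t_K$, at least $x$ work remains on unit jobs, so the max-stretch is at least $x$. Consistency gives
$$2^K=x\le2cZ^\gamma,\qquad\text{where } Z=O\big(K^{2+\rho}\,2^{(1+\rho)K}\big).$$
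Letting $K\to\infty$ yields $\gamma(1+\rho)\ge1$. $\square$

## D MISSING PROOFS FOR SECTION 6

*Proof for Theorem 6.1.* Let $\epsilon=1-1/\eta\le\frac12$ and $g=\lfloor m/2\rfloor\ge m/3$. At time $0$, release $2m$ jobs, each with predicted size $P$. Of these, $g$ will be *long*, with size $P$. The rest will be *short*, with size $(1-\epsilon)P$. Write their total size as $mT$, so that $P\le T\le2P$. Let $N=\lceil P^2\rceil$. At each of the times $T,T+1,\dots,T+N-1$, release $m$ correctly predicted unit jobs.

Jobs released together can be scheduled preemptively in time equal to the larger of their maximum size and their total size divided by $m$ (McNaughton, 1959). So the initial jobs can be finished by time $T$, and the unit jobs can then run on arrival. Hence $S^*\le4$.

Let $t$ be the first time at which at least $m$ initial jobs have received $(1-\epsilon)P$ service, or $T$ if that is earlier. Before time $t$, the adversary declares a job short as soon as it reaches this amount. At time $t$, it declares the $g$ least-served undeclared jobs long and all others short.

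We claim that at least $g\epsilon P/2$ work on the initial jobs is unfinished at time $T$. If $t=T$, each long job has at least $\epsilon P$ work left, and the claim holds.

Suppose $t<T$. Then at most $m-g$ short jobs remain after time $t$. Let $R\ge0$ be the largest remaining size of a short job at time $t$. Each long job has at least $R+\epsilon P$ work left at that time. If $T-t\le R+\epsilon P/2$, each long job still has at least $\epsilon P/2$ left at time $T$. Otherwise, at most $g(T-t)+(m-g)R$ work is done during $[t,T]$, so at least $(m-g)\epsilon P/2\ge g\epsilon P/2$ capacity is unused. As the initial jobs have total size $mT$, their unfinished work at time $T$ equals the capacity unused during $[0,T]$. This proves the claim.

The unit jobs bring $mN$ work during $[T,T+N)$. So at least $g\epsilon P/2\ge m\epsilon P/6$ work is still unfinished at time $T+N$. If some initial job is unfinished then, its stretch is at least $N/P\ge P$. Otherwise all this work belongs to unit jobs, and the last of them to finish has stretch at least $\epsilon P/6$. In both cases the ratio is at least $\epsilon P/24$. $\square$
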